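# Instance-Optimal Regret in Ergodic Average Reward Markov Decision Processes without a Model or a Value Table

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning in an ergodic average reward Markov Decision Process (MDP) with $S$ states and $A$ actions. The best possible regret is $(C+o(1))\log T$, where $C$ is the instance-dependent constant of Burnetas and Katehakis. The algorithms known to attain it estimate the whole transition kernel. We show that neither a model nor a table of values is needed. Our algorithm stores one deterministic policy and a constant number of scalars, and it needs no knowledge of the horizon or the mixing time. It attains the exact constant $C$ on every ergodic MDP, with a finite-time bound whose additive term is polynomial in the instance parameters. When the optimal policy is unique, the memory beyond the policy is logarithmic in these parameters and doubly logarithmic in $T$. We also show that the $S\log_2 A$ bits needed to store a policy cannot be avoided.

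## Introduction

A Reinforcement Learning (RL) agent in the average reward setting learns along one uninterrupted trajectory. Its regret is the reward it loses relative to the best policy. For ergodic MDPs the optimal regret is known exactly. Burnetas and Katehakis (1997) showed that every uniformly good learner has regret at least $(C-o(1))\log T$, for an explicit constant $C$ depending on the MDP, and they gave a matching algorithm.

That algorithm and its successors (Ok, Proutiere, and Tranos 2018; Pesquerel and Maillard 2022) are model-based: they keep an empirical transition law for each state-action pair. Model-free algorithms use less space than such a model (Jin et al. 2018), typically a table of $SA$ values. To our knowledge, no model-free algorithm has been shown to attain $C$. There is an apparent obstacle. The constant depends on the full distribution of the optimal value of the next state, for every suboptimal pair, and a table of mean values does not determine it.

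This paper shows that $C$ is attainable with essentially the least memory that any learner can use. The starting point is the advantage estimator in the policy gradient method of Bai, Mondal, and Aggarwal (2024), which they adapted from Wei et al. (2020). They hold the policy fixed and sum the rewards over sub-trajectories that begin at a chosen state. Each sum carries a large offset, but the offset cancels in differences. Values can therefore be computed from the trajectory when they are needed, with no critic.

We add the observation that *this computation causes no regret when the policy being followed is optimal*. The learner can recompute, very accurately, everything it needs to interpret a single exploratory action, and then forget it.

### Challenges and Contribution

Let $\Lambda$ be the largest of $2$, $S$, $A$, the worst expected hitting time, and the inverse of the smallest positive action gap. We give one algorithm, with no tuning parameters, that has the following guarantees.

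1. On every ergodic MDP, $\mathbf E[\mathrm{Reg}_T]/\log T\to C$. In finite time, the regret is at most $(C_\epsilon+\epsilon)\log T+\mathrm{poly}(\Lambda/\epsilon)$. Here $C_\epsilon\downarrow C$, and $C_\epsilon=C$ once $\epsilon$ is below an explicit margin (Theorem 2).
2. With probability $1-\delta$, it uses $S\lceil\log_2A\rceil+O(\log(\Lambda T/\delta))$ bits during the first $T$ steps. If the optimal policy is unique, the second term is only $O(\log(\Lambda/\delta)+\log\log T)$ (Theorem 3).

Conversely, a learner limited to $S\log_2A-1$ bits suffers linear regret (Theorem 4).

Three difficulties arise. First, a test based on sample means loses the constant, and we cannot store an empirical distribution. We instead bet against each alternative action and keep only the wealth and the current bet. Second, we cannot store the evidence collected against each action. We test actions one at a time in epochs, so that the epoch number summarizes all past evidence. Third, a biased value estimate could certify a wrong policy for an exponentially long time. Each test therefore checks on the trajectory that its own precision is adequate.

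## Related Works

Exact logarithmic regret goes back to Lai and Robbins (1985) for bandits. Burnetas and Katehakis (1997) and Graves and Lai (1997) extended it to controlled Markov chains. Tewari and Bartlett (2007) gave a simpler algorithm with a larger constant. DEL (Ok, Proutiere, and Tranos 2018) and IMED-RL (Pesquerel and Maillard 2022) handle unknown rewards, and Boone and Maillard (2025) treat communicating MDPs. These MDP algorithms all estimate a model.

| Algorithm | Regret | What is stored |
|---|---|---|
| Burnetas and Katehakis (1997), DEL, IMED-RL | optimal constant $\times\log T$ | empirical model |
| Tewari and Bartlett (2007) | $O(\log T)$ | empirical model |
| Wei et al. (2020); Zhang and Xie (2023) | $\tilde O(\sqrt T)$ | tables of size $SA$ |
| Bai, Mondal, and Aggarwal (2024) | $\tilde O(T^{3/4})$ plus approximation error | policy and one epoch of data |
| **This paper** | optimal constant $\times\log T$ | policy and $O(1)$ scalars |

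*Table 1: Guarantees for ergodic average reward MDPs.*

Recent model-free results in this setting concern worst-case rates (Ganesh, Mondal, and Aggarwal 2025; Lee, Ryu, and Aggarwal 2026; Zurek and Chen 2026). In episodic MDPs, Q-learning has gap-dependent logarithmic regret, without the exact constant (Yang, Yang, and Du 2021). Russo and Proutiere (2023) approach instance-optimal policy identification without a model by replacing the lower bound with an approximation. For bandits, Liau et al. (2018) obtain logarithmic regret in constant space by examining arms one at a time, at the price of an extra gap-dependent factor.

Several of our other tools are borrowed. The dual form of the information rate is due to Honda and Takemura (2010). Its use through wealth processes follows Agrawal, Juneja, and Koolen (2021) and Waudby-Smith and Ramdas (2024). We tune the bet by the online gradient method of Zinkevich (2003). Policy iteration driven by simulated values was studied by Cooper, Henderson, and Lewis (2003). Replacing a long counter by coin tosses is in the spirit of Morris (1978).

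## Formulation

The MDP has a state space $\mathcal S$ of size $S$ and an action space of size $A$. Playing $a$ in $s$ produces an outcome $o=(R,y)$, consisting of a reward and a next state. The outcome has an unknown law $\nu(s,a)$ on the set
$$\mathcal O(s,a)=[0,\bar r(s,a)]\times\mathcal Y(s,a),\qquad \bar r(s,a)\le1,\quad \mathcal Y(s,a)\subseteq\mathcal S .$$
By default $\bar r=1$ and $\mathcal Y=\mathcal S$, and the learner has no prior information. Any other choice is given to it as read-only input. The model of Burnetas and Katehakis, with known rewards and supports, is the case where $R=\bar r(s,a)$ and $\mathcal Y(s,a)$ is the support. A *policy* is a map $\pi$ from states to actions.

**Assumption 1.** The MDP is ergodic, in the sense that every policy induces an irreducible chain. Periodic chains are allowed.

Let $P^\pi$, $r^\pi$, $d^\pi$ and $J^\pi$ be the transition matrix, mean reward vector, stationary distribution and average reward of $\pi$. The value function $V^\pi$ is the solution of
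$$V^\pi=r^\pi-J^\pi+P^\pi V^\pi,\qquad d^\pi\cdot V^\pi=0 .$$
For a pair $(s,a)$, define
$$x^\pi_{s,a}(R,y)=R-J^\pi+V^\pi(y)-V^\pi(s),\qquad A^\pi(s,a)=\mathbf E_{\nu(s,a)}[x^\pi_{s,a}],\qquad u^\pi_{s,a}=\max_{\mathcal O(s,a)}x^\pi_{s,a}.$$
Thus $A^\pi$ is the advantage function.

Let $\pi^*$ maximize $J^\pi$, with value $J^*$. We write $x_{s,a}$ and $u_{s,a}$ for the quantities above when $\pi=\pi^*$. The gap of a pair is $\Delta(s,a)=-A^{\pi^*}(s,a)\ge0$, and the pair is *suboptimal* if its gap is positive.

The regret is $\mathrm{Reg}_T=\sum_{t<T}(J^*-R_t)$. Let $N_T(s,a)$ count the plays of $(s,a)$ in the first $T$ steps. Telescoping the definition of $\Delta$ gives
$$\mathbf E[\mathrm{Reg}_T]=\sum_{s,a}\Delta(s,a)\,\mathbf E[N_T(s,a)]+\mathbf E\big[V^{\pi^*}(s_T)-V^{\pi^*}(s_0)\big].\tag{1}$$

**Definition 1.** For a suboptimal pair, let
$$K(s,a)=\inf\big\{\mathrm{KL}(\nu(s,a)\,\|\,\nu'):\ \nu'\text{ a law on }\mathcal O(s,a),\ \mathbf E_{\nu'}[x_{s,a}]>0\big\},$$
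with $\inf\emptyset=\infty$. The Burnetas–Katehakis constant is $C=\sum\Delta(s,a)/K(s,a)$, summed over suboptimal pairs.

When $R=\bar r(s,a)$ almost surely, the infimum is unchanged if $\nu'$ is required to have the same reward, so this is the classical constant. No uniformly good learner improves on $C\log T$ (Lemma 9).

**Definition 2.** Let $H^\pi(s)$ be the largest expected time to reach $s$ under $\pi$, over all starting states, and let $D=\max_{\pi,s}H^\pi(s)$. Let $\Delta_{\min}$ be the smallest positive gap, or $1$ if there is none. Put $\Lambda=\max\{2,S,A,D,1/\Delta_{\min}\}$.

The learner does not know $\Lambda$. For $z\ge2$, $\mathrm{poly}(z)$ denotes a quantity bounded by $z^c$ for an absolute constant $c$. Constants in $O(\cdot)$ are absolute from here on, and $\log$ is the natural logarithm.

The finite-time bound uses a regularized rate. For $\epsilon\in(0,1]$ and a suboptimal pair, set $K_\epsilon(s,a)=\infty$ if $u_{s,a}<-\epsilon$, and otherwise
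$$K_\epsilon(s,a)=\max_{0\le\lambda\le1}\mathbf E_{\nu(s,a)}\log\Big(1-\frac{\lambda\,x_{s,a}}{\max(u_{s,a},\epsilon)}\Big).\tag{2}$$
Let $C_\epsilon=\sum\Delta(s,a)/K_\epsilon(s,a)$.

**Lemma 1.** We have $K_\epsilon(s,a)\ge1/(16\Lambda^4)$ and $C_\epsilon\le32\Lambda^7$. Moreover $C_\epsilon\downarrow C$ as $\epsilon\downarrow0$, and $C_\epsilon=C$ if $|u_{s,a}|>\epsilon$ for all suboptimal pairs.

The learner observes the current state and each reward as it is received, and it may toss fair coins. Its *memory* is the number of bits of writable storage it uses, including scratch space. It has no external clock.

## Algorithm

Algorithm 1 runs in *phases*. The stored policy $\pi$ is fixed during a phase, and a phase is divided into *epochs*. In each epoch, every alternative action *challenges* $\pi$ through a sequence of *attempts* of increasing precision. If no challenge succeeds, the learner follows $\pi$ for a long random time.

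> **Algorithm 1: Policy Iteration by Betting**
>
> Start from any policy $\pi$. For phases $k=1,2,\dots$, and within a phase for epochs $j=1,2,\dots$:
>
> 1. For each pair $(s,a)$ with $a\ne\pi(s)$, run Algorithm 2 for $i=1,\dots,\lceil j^2/100\rceil$.
>    - On PASS, or when the attempts are exhausted, move to the next pair.
>    - On SWITCH, set $\pi(s)\leftarrow a$ and start the next phase at $j=1$.
> 2. Follow $\pi$, stopping after each step with probability $2^{-j^2}$.

Attempt $i$ in epoch $j$ of phase $k$ uses the precision $n$ and the confidence level $q$ given by
$$n=2^i\lceil j^{1/6}\rceil,\qquad q=k+2j+n+SA.$$
Its other parameters are
$$m=36qn^6,\qquad N=72n^7,\qquad M=qmSN^4,\qquad \eta=1/(5n^5),$$
and an integer threshold $b\in[j\log4+i+1,\ j\log4+i+3]$. Note that $b\le q$.

> **Algorithm 2: One Attempt for $(s,a)$**
>
> 1. *Calibration.* For each $y\in\mathcal S$, repeat $64q$ times: follow $\pi$ until $y$ is reached, and check whether $s$ is then reached within $n$ steps. If the success fraction is below $3/4$ for some $y$, return UNDECIDED.
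> 2. Set $\lambda\leftarrow0$ and $W\leftarrow0$. Repeat $m$ times:
>    - Obtain $(\hat x,\hat u)$ from Algorithm 3. If $\hat u<-1/n$, return PASS.
>    - Let $Z$ be $\hat x/\max(\hat u,1/n)$, clipped to $[-3n^2,1]$, and let $f=\log(1-\lambda Z)$.
>    - Add to $W$ a multiple of $1/n$ lying in $[f-3/n,\ f-1/n]$. If $W\ge b$, return PASS.
>    - Replace $\lambda$ by $\lambda-\eta Z/(1-\lambda Z)$, clipped to $[0,1-1/n]$ and rounded down to a multiple of $\eta/n$.
> 3. If the average of the $m$ values $\hat x$ is at least $2/n$, return SWITCH. Otherwise return UNDECIDED.

Values are estimated from sub-trajectories. A *call* at a state $y$ repeats the following $M$ times: follow $\pi$ until $y$ is reached, follow it for $N$ more steps, and form the weighted reward sum
$$\sum_{t=0}^{N-1}\Big(1-\frac tN\Big)R_t .$$
The call returns the average $\hat V(y)$ of these sums. Rewards and $\bar r$ are rounded down to multiples of $N^{-2}$ when read.

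This is the value estimator of Bai, Mondal, and Aggarwal with two changes. The linear weights allow periodic chains. Fixing the number of sub-trajectories in advance makes the sums i.i.d. by the strong Markov property, so they need not be spaced apart.

> **Algorithm 3: One Probe of $(s,a)$**
>
> 1. Follow $\pi$ until $s$ is reached, play $a$, and observe $o=(R,y)$.
> 2. Make a call at $s$, and set $v=\hat V(s)+2\hat V(s)/(N+1)$.
> 3. Make a call at each $y'\in\mathcal Y(s,a)$ in turn, keeping only $\hat V(y)$ and the running maximum.
> 4. Return $\hat x=R+\hat V(y)-v$ and $\hat u=\bar r(s,a)+\max_{y'}\hat V(y')-v$.

The learner departs from $\pi$ exactly once per probe, and at no other time. When $\pi$ and $(s,a)$ are clear, we write
$$z(o)=\frac{x^\pi_{s,a}(o)}{\max(u^\pi_{s,a},1/n)}.$$

**Lemma 2.** Suppose that $H^\pi(s)\le2n$ and that every call in a probe is within $1/N$ of its expectation. Then $z(o)\in[-3n^2,1]$ and
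$$|\hat x-x^\pi_{s,a}(o)|\le\frac1{4n^5},\qquad|\hat u-u^\pi_{s,a}|\le\frac1{4n^5}.$$
Moreover, $|\log(1-\lambda Z)-\log(1-\lambda z(o))|\le1/n$ for all $\lambda\in[0,1-1/n]$.

Lemma 2 says that the learner can bet almost as if it knew $V^\pi$. Each $\hat V(y)$ has an offset of $(N+1)J^\pi/2$, which cancels in $\hat x$ and $\hat u$.

## Global Convergence Analysis

This section shows that the learner spends only a polynomial amount of time, over the whole infinite run, holding a suboptimal policy. We call an attempt *faulty* if one of the following occurs.

- **(F1)** Calibration succeeds although $H^\pi(s)>2n$, or fails although $n\ge8D$.
- **(F2)** Some call differs from its expectation by more than $1/N$.
- **(F3)** We have $H^\pi(s)\le2n$, all $m$ probes are made, and the average of $x^\pi_{s,a}$ over their outcomes differs from $A^\pi(s,a)$ by more than $1/(2n)$.

All bounds for an attempt, challenge, epoch or phase hold conditionally on the history at its start.

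**Lemma 3.**

(a) An attempt is faulty with probability at most $3e^{-q}$. Epoch $j$ of phase $k$ contains a faulty attempt with probability at most $2^{-k}4^{-j}$.

(b) If a non-faulty attempt returns SWITCH, then $A^\pi(s,a)\ge1/n$.

(c) If $n\ge8D$ and $A^\pi(s,a)\ge3/n$, a non-faulty attempt does not return UNDECIDED.

(d) If $A^\pi(s,a)\ge0$, the probability that the attempt is non-faulty and returns PASS is at most $e^{-b}$.

Part (d) holds at every precision, including precisions too low for the instance. This is the purpose of calibration.

A phase *survives* an epoch if no SWITCH occurs in that epoch. Let $j_0=\lceil10\sqrt{\log_2(8\Lambda^2)}\rceil$, so that $2^{j_0^2}\le\mathrm{poly}(\Lambda)$.

**Lemma 4.** Suppose that the policy of phase $k$ is suboptimal. The phase survives any given epoch $j\ge j_0$ with probability at most $4^{-j}$. It survives its first $j$ epochs with probability at most $2^{j_0^2-j(j+1)}$, and its expected duration is at most $\mathrm{poly}(\Lambda k)$.

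The survival probability decays just fast enough to pay for the run of expected length $2^{j^2}$ at the end of epoch $j$. Counting the switches gives the following result.

**Theorem 1.** Let $F$ be the total number of phases. Under Assumption 1, $\mathbf E[F^p]\le\mathrm{poly}(\Lambda)$ for each fixed $p$. The expected total duration of all phases with a suboptimal policy is at most $\mathrm{poly}(\Lambda)$. In particular, the stored policy is almost surely eventually constant and optimal.

## Regret Analysis

It remains to consider phases with an optimal policy. In such a phase $x^\pi_{s,a}=x_{s,a}$, and every action of $\pi$ has zero gap (Lemma 8). By (1), only the single exploratory action of each probe contributes to the regret.

Fix $\epsilon\in(0,1]$ and put $n_\epsilon=200\Lambda^4/\epsilon$. These quantities appear only in the analysis.

**Lemma 5.** Let $\pi$ be optimal and $(s,a)$ suboptimal. An attempt with $n\ge n_\epsilon$ returns PASS with probability at least $1-4e^{-q}$. Its expected number of probes is at most
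$$\frac{(1+\epsilon)(b+4n^5)}{K_\epsilon(s,a)}+O(1).$$

**Lemma 6.** Let $\pi$ be optimal and $(s,a)$ suboptimal. The expected number of probes of $(s,a)$ in epoch $j$ of phase $k$ is at most
$$\frac{(1+\epsilon)\,j\log4}{K_\epsilon(s,a)}+\mathrm{poly}(\Lambda/\epsilon)\,k\,j^{5/6}.$$

About $\sqrt{\log_2T}$ epochs fit into $T$ steps, and the numbers $j\log4$ sum to about $\log T$ over these epochs. This leads to the main result.

**Theorem 2.** Under Assumption 1, for every initial state, every $T\ge1$ and every $\epsilon\in(0,1]$, Algorithm 1 satisfies
$$\mathbf E[\mathrm{Reg}_T]\le(C_\epsilon+\epsilon)\log T+\mathrm{poly}(\Lambda/\epsilon).$$
Consequently, $\lim_{T\to\infty}\mathbf E[\mathrm{Reg}_T]/\log T=C$ on every ergodic MDP.

Theorem 2 allows several optimal policies, and its limit statement needs no margin condition.

## Memory Analysis

**Theorem 3.** Let $T\ge3$ and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 uses at most
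$$S\lceil\log_2A\rceil+O(\log(\Lambda T/\delta))$$
bits during the first $T$ steps. If the optimal policy is unique, the bound improves to
$$S\lceil\log_2A\rceil+O\big(\log(\Lambda/\delta)+\log\log T\big).$$

**Remark 1.** A purely asymptotic statement would say little here, since any growing memory eventually has room for a model. Theorems 2 and 3 say more. Suppose the optimal policy is unique and $|u_{s,a}|>\epsilon$ for all suboptimal pairs. Then the regret is already at most $(C+2\epsilon)\log T$ at a horizon with $\log T=\mathrm{poly}(\Lambda/\epsilon)$. Up to that horizon, the learner has used only $O(\log(\Lambda/(\epsilon\delta)))$ bits besides its policy.

**Theorem 4.** For $A\ge2$, there is a family of ergodic MDPs with default outcome sets, unique optimal policies and $\Lambda=\max(S,A)$ that has the following property. Suppose that on each member and at each time $t<T$, a learner's memory fits in $\lfloor S\log_2A\rfloor-1$ bits with probability at least $3/4$. Then its expected regret is at least $T/(8S)$ on some member. This holds even if the learner has a clock.

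## Conclusion

The exact instance-optimal regret of ergodic MDPs can be attained while storing a policy and a few counters. Values under an optimal policy can be re-estimated from the trajectory at no cost in regret, so they never have to be stored.

The polynomial in Theorem 2 has a large degree, which we have not tried to reduce, and the algorithm is not intended for practice. We have also not treated narrower model classes, such as parametric reward families, whose optimal constants can be smaller than $C$. Communicating MDPs seem to need a new idea, since an optimal policy may then avoid some states altogether.

## Proofs for the Sections of Formulation and Algorithm

### Proof of Lemma 1

Fix a suboptimal pair and drop it from the notation. By Lemma 7, $|x|\le1+D\le B:=2\Lambda$.

Take $\lambda=\max(u,\epsilon)\Delta/(2B^2)\le1/2$ in (2). Since $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, we obtain $K_\epsilon\ge\Delta^2/(4B^2)\ge1/(16\Lambda^4)$. There are at most $\Lambda^2$ pairs, each with gap at most $2\Lambda$, so $C_\epsilon\le32\Lambda^7$.

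The range of $\lambda/\max(u,\epsilon)$ grows as $\epsilon$ decreases, so $K_\epsilon$ does not decrease. We identify its limit in three cases.

If $u<0$, then $K=\infty=K_\epsilon$ for $\epsilon<|u|$.

If $u=0$, then $K=\infty$, and $K_\epsilon=\mathbf E\log(1+|x|/\epsilon)\to\infty$ because $\mathbf E[x]<0$.

If $u>0$, we show that $K_\epsilon=K$ for $\epsilon\le u$. This is the duality of Honda and Takemura, whose short proof we include. Put $\zeta=x/u\le1$, and let $\lambda^*$ maximize the concave function $\phi(\lambda)=\mathbf E_\nu\log(1-\lambda\zeta)$ on $[0,1]$. For every feasible $\nu'$, the variational inequality for KL gives
$$\phi(\lambda^*)\le\mathrm{KL}(\nu\|\nu')+\log\mathbf E_{\nu'}[1-\lambda^*\zeta]\le\mathrm{KL}(\nu\|\nu').$$

Conversely, $\phi'(0)>0$, so $\lambda^*>0$. The first-order condition gives $c:=\mathbf E_\nu[(1-\lambda^*\zeta)^{-1}]\le1$, with equality if $\lambda^*<1$. Let $o^*$ be an outcome with $\zeta(o^*)=1$, and define the law
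$$\nu'=(1-\lambda^*\zeta)^{-1}\nu+(1-c)\delta_{o^*}.$$
Then $\mathbf E_{\nu'}[1-\lambda^*\zeta]=1+(1-c)(1-\lambda^*)=1$, so $\mathbf E_{\nu'}[x]=0$. Also $\mathrm{KL}(\nu\|\nu')\le\phi(\lambda^*)$. Mixing in an arbitrarily small further mass at $o^*$ makes $\nu'$ feasible. Hence $K\le\phi(\lambda^*)$. ∎

### Proof of Lemma 2

Drop the superscript $\pi$ and write $H=H^\pi(s)$. The weighted sum is the average over $l=1,\dots,N$ of the sum of the first $l$ rewards. Started from $y$, and before rounding, its expectation is therefore
$$\frac{N+1}2J+V(y)-\frac1N\sum_{l=1}^N(P^lV)(y).$$

By Lemma 7, $\mathrm{sp}(V)\le H$. Since $d\cdot V=0$, we also have $|V|\le H$, and a second use of Lemma 7 gives $V=\varphi-P\varphi$ with $\mathrm{sp}(\varphi)\le H^2$. The last sum thus equals $(P\varphi-P^{N+1}\varphi)(y)$, which is at most $H^2\le4n^2$ in absolute value.

Rounding and sampling each add at most $1/N$. Since $n\ge2$,
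$$\Big|\hat V(y)-\frac{N+1}2J-V(y)\Big|\le\xi:=\frac{5n^2}N .$$
It follows that $|2\hat V(s)/(N+1)-J|\le4n/N+\xi$. The errors of $\hat x$ and $\hat u$ are therefore at most
$$3\xi+\frac{4n}N+\frac1{N^2}\le\frac{18n^2}N=\frac1{4n^5}.$$

Next, $|x^\pi_{s,a}|\le1+H\le3n$ and $x^\pi_{s,a}\le u^\pi_{s,a}$, so $z\in[-3n^2,1]$. The denominators of $Z$ and $z$ are both at least $1/n$, and clipping does not increase the error. Hence
$$|Z-z|\le\frac{n+3n^3}{4n^5}\le\frac1{n^2}.$$
Finally, $w\mapsto\log(1-\lambda w)$ is $n$-Lipschitz on $(-\infty,1]$ when $0\le\lambda\le1-1/n$. ∎

## Proofs for the Section of Global Convergence Analysis

Within an attempt, we regard the probe outcomes as an initial segment of an infinite i.i.d. sequence $o_1,o_2,\dots$ with law $\nu(s,a)$. We write $z_t=z(o_t)$. The bet $\lambda_t$ is determined before $o_t$ is drawn. A non-faulty attempt makes probes only if $H^\pi(s)\le2n$, so Lemma 2 applies to all of its probes.

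### Proof of Lemma 3

(a) We bound each type of fault by Hoeffding's inequality.

For (F1), let $p_y$ be the probability of reaching $s$ from $y$ within $n$ steps. If every $p_y\ge1/2$, then $H^\pi(s)\le2n$. So when $H^\pi(s)>2n$, some $p_y<1/2$, and calibration succeeds with probability at most $e^{-8q}$. When $n\ge8D$, Markov's inequality gives $p_y\ge7/8$ for all $y$, and calibration fails with probability at most $Se^{-2q}\le e^{-q}$. The two cases exclude each other.

For (F2), there are at most $2mS$ calls, each averaging $M$ i.i.d. variables in $[0,N]$. The probability is at most $4mS\,e^{-2M/N^4}=4mS\,e^{-2qmS}\le e^{-q}$.

For (F3), $x^\pi_{s,a}$ ranges over an interval of length at most $3n$. The probability is at most $2e^{-m/(18n^4)}\le e^{-q}$.

Summing over the pairs and attempts of an epoch gives at most
$$e^{-k-2j}\cdot SAe^{-SA}\cdot3\sum_{i\ge1}e^{-2^i}\le2^{-k}4^{-j}.$$

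(b), (c) If a non-faulty attempt reaches step 3, the average of $\hat x$ is within $1/(2n)+1/(4n^5)\le1/n$ of $A^\pi(s,a)$. If $n\ge8D$, a non-faulty attempt also passes calibration. Both claims follow.

(d) We have $u^\pi_{s,a}\ge A^\pi(s,a)\ge0$, so a non-faulty attempt never sees $\hat u<-1/n$. By Lemma 2, after $t$ probes it satisfies
$$W\le\sum_{l\le t}\log(1-\lambda_lz_l).$$
Since $\mathbf E[z_l]\ge0$, the product $\prod_{l\le t}(1-\lambda_lz_l)$ is a nonnegative supermartingale started at $1$. By Ville's maximal inequality, it ever reaches $e^b$ with probability at most $e^{-b}$. ∎

### Proof of Lemma 4

By Lemma 8, some pair has $A^\pi(s,a)\ge1/(2\Lambda^2)$, and necessarily $a\ne\pi(s)$. For $j\ge j_0$, the last available attempt has $n\ge8\Lambda^2$, so Lemma 3(c) applies to it.

If the phase survives epoch $j$, then either the epoch contains a fault, or some non-faulty attempt for this pair returns PASS. By Lemma 3(a) and (d), the probability is at most
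$$2^{-k}4^{-j}+4^{-j}\sum_{i\ge1}e^{-i-1}\le4^{-j}.$$
Multiplying over the epochs from $j_0$ to $j$ gives the bound $2^{j_0^2-j(j+1)}$. For $j<j_0$ that bound is trivial.

Each wait for a state takes at most $D$ steps in expectation. The expected duration of an attempt is therefore at most
$$64qS(D+n)+m\big(D+1+2SM(D+N)\big)\le\mathrm{poly}(\Lambda)\,q^3n^{47}\le\mathrm{poly}(\Lambda kj)\,2^{50i}.$$
As $i\le j^2/100+1$, all challenges in epoch $j$ together take at most $\mathrm{poly}(\Lambda kj)\,2^{j^2/2}$ steps in expectation. They are run only if the first $j-1$ epochs are survived. The final run of the epoch has mean length $2^{j^2}$, and takes place only if the first $j$ epochs are survived. So the expected duration of the phase is at most
$$2^{j_0^2}\sum_{j\ge1}\Big(\mathrm{poly}(\Lambda kj)\,2^{j^2/2-j(j-1)}+2^{-j}\Big)\le\mathrm{poly}(\Lambda k).\qquad∎$$

### Proof of Theorem 1

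All attempts in epochs $j\le j_0$ have $n\le n_0$ for some $n_0\le\mathrm{poly}(\Lambda)$. By Lemmas 3(b) and 8, every non-faulty switch increases $J^\pi$. If it occurs in an epoch $j\le j_0$, the increase is at least $\beta=1/(2\Lambda n_0)$.

Let $k\ge2/\beta$ and suppose that $F>2k$, so that phases $k+1,\dots,2k$ all end. With probability at least $1-2^{-k}$, no phase after the $k$th contains a fault. On that event, all of these $k$ phases have suboptimal policies, and $J^\pi$ increases along them. Since $J^\pi\in[0,1]$, at most $1/\beta\le k/2$ of them end by epoch $j_0$.

At least $k/2$ of them therefore have a suboptimal policy and survive epoch $j_0$. By Lemma 4, each phase does so with conditional probability at most $1/4$. Comparison with a binomial variable and Hoeffding's inequality give
$$\Pr(F>2k)\le2^{-k}+e^{-k/8}\qquad(k\ge2/\beta).$$
This proves the moment bounds. By Lemma 4, the expected total duration of the suboptimal phases is at most $\sum_k\Pr(F\ge k)\,\mathrm{poly}(\Lambda k)\le\mathrm{poly}(\Lambda)$. ∎

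## Proofs for the Section of Regret Analysis

### Proof of Lemma 5

Since $n\ge8D$, a non-faulty attempt passes calibration. Faulty attempts contribute at most $3me^{-q}\le108q^7e^{-q}=O(1)$ to the expected number of probes.

If $u_{s,a}<-\epsilon$, a non-faulty attempt returns PASS at its first probe, because $\hat u<-\epsilon+1/n\le-1/n$. Both claims follow in this case.

Otherwise, let $\lambda^*$ attain the maximum in (2), and put
$$\lambda^\circ=\Big(1-\frac1n\Big)\lambda^*\,\frac{\max(u_{s,a},1/n)}{\max(u_{s,a},\epsilon)}\in\Big[0,1-\frac1n\Big].$$
By concavity, $\mathbf E\log(1-\lambda^\circ z_t)\ge(1-1/n)K_\epsilon$.

The functions $f_t(\lambda)=\log(1-\lambda Z_t)$ are concave on $[0,1-1/n]$, with $|f_t'|\le3n^2$. The update of the bet, including its rounding, satisfies
$$(\lambda_{t+1}-\lambda^\circ)^2\le(\lambda_t-\lambda^\circ)^2-2\eta f_t'(\lambda_t)(\lambda^\circ-\lambda_t)+9\eta^2n^4+2\eta/n .$$
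Using concavity and summing,
$$\sum_{l\le t}\big(f_l(\lambda^\circ)-f_l(\lambda_l)\big)\le\frac1{2\eta}+t\Big(\frac{9\eta n^4}2+\frac1n\Big)\le3n^5+\frac{2t}n .$$

The update of $W$ loses at most $3/n$ per probe, and Lemma 2 loses another $1/n$. As long as a non-faulty attempt is running, it therefore satisfies
$$W\ge\sum_{l\le t}G_l-3n^5,\qquad G_l:=\log(1-\lambda^\circ z_l)-\frac6n.\tag{3}$$

The $G_l$ are i.i.d. They are at most $2n$ and range over an interval of length at most $\log(4n^3)\le2n$. By Lemma 1 and $n\ge n_\epsilon$, their mean $\mu$ satisfies
$$\mu\ge K_\epsilon\Big(1-\frac{97\Lambda^4}n\Big)\ge\frac{K_\epsilon}{1+\epsilon}\ge\frac1n .$$

Let $\sigma$ be the first $t$ with $\sum_{l\le t}G_l\ge b+3n^5$. By (3), a non-faulty attempt makes at most $\sigma$ probes, and it returns PASS if $\sigma\le m$. Wald's identity gives $\mu\,\mathbf E[\sigma]\le b+3n^5+2n\le b+4n^5$, which proves the bound on the number of probes.

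Finally, $b+3n^5\le q+3n^5\le m/(2n)$, while $m\mu\ge m/n$. Hoeffding's inequality gives $\Pr(\sigma>m)\le e^{-m/(8n^4)}\le e^{-q}$. Adding the probability of a fault completes the proof. ∎

### Proof of Lemma 6

Write $n_i,q_i,m_i$ for the parameters of attempt $i$. Let $i^\circ$ be the least $i\ge1$ with $n_i\ge n_\epsilon$.

For $i\ge i^\circ$, attempt $i+1$ is run with probability at most $4e^{-q_i}$, by Lemma 5. It makes at most $m_{i+1}\le36(2q_i)^7$ probes. The $q_i$ are distinct integers, so all attempts after $i^\circ$ contribute $O(1)$ probes in expectation.

If $i^\circ=1$, apply Lemma 5 to the first attempt, using $b\le j\log4+4$, $n_1\le4j^{1/6}$ and $1/K_\epsilon\le16\Lambda^4$.

If $i^\circ>1$, then $j\le n_\epsilon^6$, and $n_i\le2n_\epsilon$ for all $i\le i^\circ$. These attempts make at most $\sum_{i\le i^\circ}m_i\le\mathrm{poly}(\Lambda/\epsilon)\,k$ probes. ∎

### Proof of Theorem 2

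The last term of (1) is at most $D$, by Lemma 7. Every gap is at most $2\Lambda$, so by Theorem 1 the suboptimal phases contribute at most $\mathrm{poly}(\Lambda)$.

In optimal phases, we charge the full cost of every epoch that begins before time $T$. By Lemma 6, the conditional expected sum of the gaps in epoch $j$ of such a phase $k$ is at most
$$(1+\epsilon)C_\epsilon\,j\log4+\mathrm{poly}(\Lambda/\epsilon)\,k\,j^{5/6}.\tag{4}$$
Put $j_T=\lceil\sqrt{\log_2T}\rceil$.

*Epochs $j\ge j_T+2$.* Epoch $j$ begins before time $T$ only if the final run of epoch $j-1$ lasts at most $T$ steps. Given that the phase exists, this has probability at most
$$T\,2^{-(j-1)^2}\le2^{(j-2)^2-(j-1)^2}=2^{3-2j}.$$
Since $\sum_kk\Pr(F\ge k)\le\mathbf E[F^2]$, these epochs contribute at most $\mathrm{poly}(\Lambda/\epsilon)$.

*Epochs $j\le j_T+1$.* Let $L_j$ be the number of optimal phases that reach epoch $j$. All but possibly the last of them end with a switch in an epoch numbered $j$ or higher. By Lemma 3(b), that switch is faulty. Hence
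$$\mathbf E[L_j]\le1+\sum_{k\ge1}\sum_{j'\ge j}2^{-k}4^{-j'}\le1+2\cdot4^{-j}.$$
The indices $k$ of these phases sum to at most $F^2$. Also,
$$\sum_{j\le j_T+1}j\log4=(j_T+1)(j_T+2)\log2\le\log T+O\big(1+\sqrt{\log T}\big).$$

Summing (4) and collecting all contributions, we obtain
$$\mathbf E[\mathrm{Reg}_T]\le(1+\epsilon)C_\epsilon\log T+\mathrm{poly}(\Lambda/\epsilon)\,(1+\log T)^{11/12}.$$

Apply this bound with $\epsilon'=\epsilon/(64\Lambda^7)$ in place of $\epsilon$. By Lemma 1, $(1+\epsilon')C_{\epsilon'}\le C_\epsilon+\epsilon/2$. The inequality $Bw^{11/12}\le\epsilon w/2+B^{12}(2/\epsilon)^{11}$, valid for $B,w\ge0$, then gives the finite-time bound.

Letting $T\to\infty$ and then $\epsilon\to0$ gives $\limsup\mathbf E[\mathrm{Reg}_T]/\log T\le C$. In particular the algorithm is uniformly good, and Lemma 9 gives the matching lower limit. ∎

## Proofs for the Section of Memory Analysis

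### Proof of Theorem 3

Besides $\pi$, the algorithm holds a constant number of indices, counters and running sums. Waiting for a state needs no counter. Stopping with probability $2^{-j^2}$ needs only a count of $j^2$ coin tosses.

In an attempt, all of $\hat V$, $\hat x$ and $\hat u$ have the common denominator $(N+1)MN^3$, and $W$ and $\lambda$ lie on fixed grids. Every stored number is thus a ratio of integers of size $\mathrm{poly}(q)$. Arithmetic on such numbers, and logarithms to accuracy $1/(2n)$, take $O(\log q)$ space. It therefore suffices to bound $k$, $j$ and $n$. Each of the following statements fails with probability at most $\delta/4$.

1. We have $\log F=O(\log(\Lambda/\delta))$. This follows from Theorem 1 and Markov's inequality.

2. All epochs begun before time $T$ have $j^2=O(\log(\Lambda T/\delta))$. Indeed, some phase begins epoch $j$ before time $T$ with probability at most $\mathbf E[F]\,T\,2^{-(j-1)^2}$.

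3. All epochs of suboptimal phases have $j^2=O(\log(\Lambda/\delta))$. Indeed, by Lemma 4, some such phase reaches epoch $j$ with probability at most $\mathbf E[F]\,2^{j_0^2-j(j-1)}$.

4. If the optimal policy is unique, every attempt in an optimal phase with $n\ge n^*:=\max\{200\Lambda^4,\log(4/\delta)\}$ returns PASS. Indeed, every challenged pair is then suboptimal, by Lemma 8. Lemma 5 with $\epsilon=1$ bounds each failure probability by $4e^{-q}$. The sum of these bounds over all phases, epochs, pairs and $n\ge n^*$ is at most $e^{-n^*}$.

We always have $\log n=O(j^2)$, so statements 1 and 2 give the general bound.

Now suppose that the optimal policy is unique. In suboptimal phases, statement 3 gives $\log n=O(\log(\Lambda/\delta))$. In optimal phases, statement 4 gives $n\le2\max(j,n^*)$. By statement 2, $\log j=O(\log(\Lambda/\delta)+\log\log T)$. This proves the second bound. ∎

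### Proof of Theorem 4

For each policy $\sigma$, consider the MDP in which the next state is always uniform and the reward is $\frac12\mathbf 1\{a=\sigma(s)\}$. Its unique optimal policy is $\sigma$, its positive gaps equal $1/2$, and $D\le S$.

Draw $\sigma$ uniformly and fix $t<T$. Condition on the fresh coins used at time $t$. Each possible content of the memory, just before $s_t$ is revealed, then determines a map from states to actions. The contents that fit in the stated number of bits determine at most $A^S/2$ maps.

With probability at least $1/2$, $\sigma$ is none of these maps. So with probability at least $1/4$, the learner's actual map differs from $\sigma$ at some state. The state $s_t$ is uniform and independent of $\sigma$, the memory and the coins. The expected regret at time $t$ is therefore at least $\frac14\cdot\frac1S\cdot\frac12$. Summing over $t$ and choosing the worst $\sigma$ proves the claim. ∎

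## Some Auxiliary Lemmas for the Proofs

The following facts are known. We include proofs for our formulation. Write $\mathrm{sp}(f)=\max f-\min f$.

**Lemma 7.** For every policy $\pi$, state $s$ and function $f$ on $\mathcal S$, the equation $\varphi-P^\pi\varphi=f-d^\pi\cdot f$ has a solution, unique up to a constant, and $\mathrm{sp}(\varphi)\le H^\pi(s)\,\mathrm{sp}(f)$. In particular, $\mathrm{sp}(V^\pi)\le H^\pi(s)\le D$.

*Proof.* Existence and uniqueness hold for every irreducible finite chain. Let $\tau$ be the hitting time of $s$. Optional stopping gives
$$\varphi(y)-\varphi(s)=\mathbf E_y\sum_{t<\tau}\big(f(s_t)-d^\pi\cdot f\big).$$
This lies between $H^\pi(s)(\min f-d^\pi\cdot f)$ and $H^\pi(s)(\max f-d^\pi\cdot f)$. ∎

**Lemma 8.** The following statements hold.

(a) If $A^\pi(s,a)>0$, changing $\pi(s)$ to $a$ increases $J^\pi$ by at least $A^\pi(s,a)/(2\Lambda)$. In particular, all gaps are nonnegative.

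(b) A policy $\pi$ is optimal if and only if $\Delta(s,\pi(s))=0$ for all $s$. In that case $x^\pi_{s,a}=x_{s,a}$ for all pairs.

(c) If $\pi$ is suboptimal, some pair has $A^\pi(s,a)\ge1/(2\Lambda^2)$.

*Proof.* Averaging the definition of $A^\pi$ under the stationary law of $\pi'$ gives the performance difference identity
$$J^{\pi'}-J^\pi=\sum_sd^{\pi'}(s)A^\pi(s,\pi'(s)).$$
Mean return times are at most $1+D$, so $d^{\pi'}(s)\ge1/(2\Lambda)$. This proves (a).

The identity also gives $J^*-J^\pi=\sum_sd^\pi(s)\Delta(s,\pi(s))$, which proves the equivalence in (b). If these gaps vanish, $V^{\pi^*}$ solves the Poisson equation of $\pi$, so it differs from $V^\pi$ by a constant.

If they do not all vanish, then $\sum_sd^{\pi^*}(s)A^\pi(s,\pi^*(s))=J^*-J^\pi\ge1/(2\Lambda^2)$. This proves (c). ∎

**Lemma 9** (after Burnetas and Katehakis 1997). Call a learner uniformly good if $\mathbf E[\mathrm{Reg}_T]=o(T^\alpha)$ for every $\alpha>0$ on every ergodic MDP with the given outcome sets. Every such learner satisfies $\liminf_T\mathbf E[\mathrm{Reg}_T]/\log T\ge C$.

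*Proof.* Fix a suboptimal pair $(s,a)$ and a law $\nu'$ that is feasible in Definition 1 and has finite divergence. Replace $\nu(s,a)$ by $\nu'$, and write $\Pr'$ for probabilities in the new MDP. This MDP is ergodic, because no possible transition has been removed.

Policies that avoid $(s,a)$ keep their average reward. Changing $\pi^*(s)$ to $a$ now yields more than $J^*$. By Lemma 8(b), every action other than $a$ has a positive gap at $s$ in the new MDP.

By ergodicity, the probability of reaching $s$ within $S$ steps is bounded away from zero after any history. So for some $c>0$, any learner visits $s$ at least $2cT$ times, except with exponentially small probability.

Let $E=\{N_T(s,a)<cT\}$. Uniform goodness, (1) and Markov's inequality give $\Pr(E)\to1$ and $\Pr'(E)\le T^{-1+o(1)}$. The chain rule and data processing for KL then yield
$$\mathbf E[N_T(s,a)]\;\mathrm{KL}(\nu(s,a)\|\nu')\ge\Pr(E)\log\frac1{\Pr'(E)}-\log2\ge(1-o(1))\log T .$$
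Optimizing over $\nu'$ and summing over pairs in (1) completes the proof. ∎
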